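# A Corrective View of Multiset Embeddings: Summing, Slicing and Sorting

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how faithfully a permutation-invariant network can embed multisets of $n$ points in $\mathbb R^d$. Our starting point for sum pooling is the corrective mechanism of Bresler and Nagaraj, in which the remainder of a random approximation is controlled well enough to be approximated again. We obtain three results, none of which assumes that the points are separated.

1. Sum pooling of $\tilde O(nd)$ random Fourier features embeds all multisets in the unit ball with 1-Wasserstein distortion $\tilde O(\sqrt n)$, up to an additive error $\epsilon$. The width and the distortion are polylogarithmic in $1/\epsilon$. Every map into a Hilbert space has distortion $\Omega(\sqrt n)$.
2. The 2-Wasserstein distance between two multisets is at most $C\sqrt n\log^{11}n$ times their Gaussian sliced 2-Wasserstein distance, in every dimension.
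3. Sorting random projections gives a bi-Lipschitz embedding with 2-Wasserstein distortion $O(\sqrt n\log^{11}n)$. Dym, Wellershoff, Tsoukanis, Freeman and Balan placed the best distortion of such embeddings between $\Omega(\sqrt n)$ and $O(n^2)$. Our bound closes this gap up to logarithmic factors.

## 1 Introduction

Networks for point clouds and graphs turn unordered collections of vectors into single vectors. If this map brings distant collections close together, later layers need large weights to tell them apart. The loss is measured by the *distortion*, the ratio of the upper and lower Lipschitz constants with respect to a Wasserstein distance. We determine it, up to logarithms, for three standard constructions.

**Summing.** Deep Sets [20] apply a feature map to each point and add the results. Amir et al. [2] show that $2nd+1$ generic analytic neurons make the sum injective. They also show that sums of differentiable features are never bi-Lipschitz, so some relaxation is necessary. Davidson and Dym [11] prove Hölder bounds that hold in expectation over the weights. In compressive learning, Gribonval et al. [14] prove a restricted isometry property in a kernel norm, for separated points and $\tilde O(n^2d)$ Fourier features. Belhadji and Gribonval [4] remove an importance sampling assumption from that result and explain why both proofs are confined to a quadratic width.

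We allow an additive error $\epsilon$ and obtain a linear Wasserstein bound for all multisets at once, at width $\tilde O(nd)$.

**Slicing.** The sliced Wasserstein distance averages transport costs over one-dimensional projections. A random projection is unlikely to shrink any of the $n^2$ distances between two multisets by much more than $n^2$. The sliced and ordinary distances therefore agree up to a factor $O(n^2)$. A bound of this type appears in the work of Carrière, Cuturi and Oudot [10] on persistence diagrams. We reduce the factor to $\tilde O(\sqrt n)$.

**Sorting.** Balan, Haghani and Singh [3] project the points on finitely many directions and sort each projection. They prove that this map is bi-Lipschitz whenever it is injective. Dym et al. [12] construct directions for which the distortion is quadratic in $n$ and independent of $d$. They also show that for $d\ge2$ every choice of directions has distortion $\Omega(\sqrt n)$. To our knowledge these were the best bounds. We show that the lower bound has the correct exponent.

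### 1.1 The Corrective Mechanism

Bresler and Nagaraj [6] write a target function as an average of random neurons and replace the average by a sample. They show that the remainder is small in a norm of the kind that made the target approximable, so that more neurons can correct it. They use this to memorize labels on separated points, with a width that is logarithmic in the accuracy.

By Kantorovich duality, stability of sum pooling is also a memorization problem. One network must fit every Lipschitz labeling of every set of $2n$ points, using small outer weights. We run the mechanism in the Lipschitz norm, which removes the need for separation. The same neurons serve in every round. Related iterations construct dual certificates in compressed sensing [9, 15].

The 2-Wasserstein distance is not a norm, and our argument there loosely resembles the mechanism. We correct a partial matching, and the remainder is the set of points still unmatched. Matching through nested partitions is classical [1, 16]. As in [6], we bound the remainder by localizing one-dimensional objects and computing second moments of their Fourier transforms. Combining Plancherel's theorem with the integrality of counts comes from discrepancy theory [17]. The new estimate is Theorem 4.

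**Overview of Proof Strategy.** The argument for slicing and sorting has four parts.

1. Sorting gives a matching in each direction. These matchings split the difference of the two multisets into $n$ pieces, and the $i$-th piece is regular along rays from the $i$-th point.
2. The mass that a piece gives to a box depends mainly on derivatives normal to the faces. Radial and tangential derivatives control these, unless a face is nearly parallel to the ray.
3. We construct nested random partitions whose faces avoid this alignment for most points.
4. We match inside the finest cells and correct the remainder at each coarser scale. The remainder is integer valued, so its second moment bounds the number of unmatched points.

### 1.2 Preliminaries and Notation

Let $n\ge2$, and let $X=(x_1,\dots,x_n)$ and $Y=(y_1,\dots,y_n)$ be multisets in $\mathbb R^d$. Put $\mu=\sum_i\delta_{x_i}-\sum_i\delta_{y_i}$ and
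$$W_p(X,Y)=\min_{\sigma}\Big(\sum_i\|x_i-y_{\sigma(i)}\|^p\Big)^{1/p},$$
where $\sigma$ ranges over permutations. Let $\mathrm{sort}_\omega(X)\in\mathbb R^n$ list the numbers $\langle\omega,x_i\rangle$ in increasing order. With $g\sim\mathcal N(0,I_d)$, the sliced distance is defined by
$$S(X,Y)^2=\mathbb E\|\mathrm{sort}_g(X)-\mathrm{sort}_g(Y)\|^2.$$
Sorting is an optimal matching on the line, so $S\le W_2$.

The closed unit ball is $\mathbb B$. Fourier transforms are $\hat u(\xi)=\int u(z)e^{\mathrm i\langle\xi,z\rangle}dz$, and similarly for measures. The letter $C$ denotes universal constants that may change from line to line. We often use that $\mathbb P(|\langle g,v\rangle|\le\|v\|)<0.7$ for $v\neq0$.

### 1.3 Organization

Section 2 treats sum pooling, using the mechanism. Section 3 states the results on slicing and sorting, and the lower bounds. Appendix A proves Theorem 4. Appendices B and C contain the remaining proofs.

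## 2 Summing

Fix $\epsilon,\delta\in(0,1/2)$. Put $L=\log\frac{nd}{\epsilon\delta}$ and $T=(C_0n/\epsilon)^8$, for a large universal constant $C_0$. Draw $g\sim\mathcal N(0,I_d)$ and, independently, $t$ with $\log t$ uniform on $[-\log T,\log T]$. The corresponding neuron is
$$\phi(x)=\frac{e^{\mathrm it\langle g,x\rangle}-1}{t}.$$
Let $\phi_1,\dots,\phi_m$ be independent copies. For $b\in\mathbb C^m$ put $\|b\|_m^2=\frac1m\sum_j|b_j|^2$, and define
$$\tilde h_b(x)=\mathrm{Re}\,\frac1m\sum_j\bar b_j\phi_j(x),\qquad \Phi(X)=\frac1{\sqrt m}\Big(\sum_i\phi_j(x_i)\Big)_{j\le m}.$$
For a finite set $P$, write $|f|_P=\min_{c\in\mathbb R}\max_{p\in P}|f(p)-c|$.

**Theorem 1.** *Let $m=\lceil C_1ndL^9\rceil$, for a large universal constant $C_1$. With probability at least $1-\delta$, both of the following hold.*

1. *For every $P\subset\mathbb B$ with $|P|\le2n$ and every 1-Lipschitz $f:P\to\mathbb R$, there is $b$ with $\|b\|_m\le C\sqrt nL^{5/2}$ and $|f-\tilde h_b|_P\le\epsilon/(2n)$.*
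2. *For all multisets $X,Y$ of $n$ points in $\mathbb B$,*
$$\frac{W_1(X,Y)-\epsilon}{C\sqrt n\,L^{5/2}}\le\|\Phi(X)-\Phi(Y)\|\le2W_1(X,Y).$$

The proof has four steps. Its two lemmas are proved in Appendix B.

**Step 1: Memorization at infinite width.** For a square-integrable complex function $a(t,g)$, put $h_a(x)=\mathrm{Re}\,\mathbb E[\bar a\,\phi(x)]$ and $\|a\|^2=\mathbb E|a|^2$.

**Lemma 2.** *Let $H=C\sqrt nL^{5/2}$ with $C$ large enough. For $P$ and $f$ as in Theorem 1, there is $a$ with $\|a\|\le H$ and $|f-h_a|_P\le\epsilon/(4n)$.*

**Step 2: A sample with a Lipschitz remainder.** A single sample of neurons approximates all infinite networks.

**Lemma 3.** *With probability at least $1-\delta/2$, for every $a$ there is $b$ such that $\|b\|_m\le2\|a\|$ and $h_a-\tilde h_b$ is $\|a\|/(2H)$-Lipschitz on $\mathbb B$.*

**Step 3: Iterative correction.** Put $f_0=f$, and suppose that $f_k$ is $2^{-k}$-Lipschitz on $P$. Lemma 2 gives $a_k$ with
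$$\|a_k\|\le2^{-k}H,\qquad |f_k-h_{a_k}|_P\le2^{-k}\epsilon/(4n).$$
Lemma 3 gives $b_k$ with $\|b_k\|_m\le2^{1-k}H$ such that the remainder $f_{k+1}=h_{a_k}-\tilde h_{b_k}$ is $2^{-k-1}$-Lipschitz. After $N$ rounds,
$$f-\sum_{k<N}\tilde h_{b_k}=\sum_{k<N}(f_k-h_{a_k})+f_N.$$
Since $|f_N|_P\to0$, the vector $b=\sum_kb_k$ satisfies item 1, with $\|b\|_m\le4H$.

**Step 4: Duality.** Let $P$ be the set of points of $X$ and $Y$. Kantorovich duality gives a 1-Lipschitz $f$ on $P$ with $\int f\,d\mu=W_1(X,Y)$. By Step 3 and Cauchy–Schwarz,
$$W_1(X,Y)\le\int\tilde h_b\,d\mu+\epsilon\le4H\|\Phi(X)-\Phi(Y)\|+\epsilon.$$
For the upper bound, $|\phi_j(x)-\phi_j(y)|\le|\langle g_j,x-y\rangle|$. The matrix with rows $g_j$ has norm at most $2\sqrt m$ with probability at least $1-\delta/2$. Summing over an optimal matching completes the proof. ∎

## 3 Slicing and Sorting

We begin with the estimate for the remainder of one round. Let $Q\ge2$ and $K\ge1$. Consider a box $B=\prod_{k\le Q}[-\lambda_k/2,\lambda_k/2)$ with $1\le\lambda_k\le K$. For a standard Gaussian matrix $G\in\mathbb R^{Q\times d}$, the imbalance of a translated box is
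$$U(z)=\mu\{x:Gx\in z+B\}.$$
Define
$$w(z)=\sum_{k\le Q}\sum_{\pm}\frac{K+\|z\|_\infty}{|z_k\pm\lambda_k/2|}\ge1,\qquad \Omega(z)=\sum_{i\le n}w(z-Gx_i).$$
The term $w(z-Gx_i)$ is large when the hyperplane of a face of $z+B$ passes close to $Gx_i$.

**Theorem 4.** *Suppose that $S=S(X,Y)>0$. For every $M\ge2$,*
$$\frac1{|B|}\,\mathbb E\int_{\{\Omega\le M\}}U(z)^2\,dz\le CQ^3M\log M\cdot S^2\log\Big(e+\frac{\sqrt n}S\Big).$$

The restriction on $\Omega$ cannot be dropped. For one pair of points at a small distance $S$, the unrestricted integral has order $S$. The restricted bound is essentially quadratic in $S$, as a squared matching cost requires. We apply it with $M=\tilde O(n)$.

**Theorem 5.** *For every $d$ and all multisets $X,Y$ of $n$ points in $\mathbb R^d$,*
$$S(X,Y)\le W_2(X,Y)\le C\sqrt n\,\log^{11}n\cdot S(X,Y).$$

Theorem 4 shows that matching inside suitable cells of diameter $r$ leaves $\tilde O(nS^2/r^2)$ points unmatched. The next round spends $\tilde O(r^2)$ on each of them, and $O(\log n)$ rounds suffice. The full proof is in Appendix C.1.

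We now pass to finitely many directions. For $A\in\mathbb R^{D\times d}$ with rows $a_j$, the sorting embedding is $\Sigma_A(X)=(\mathrm{sort}_{a_j}(X))_{j\le D}\in\mathbb R^{nD}$.

**Theorem 6.** *Let $\delta\in(0,1/2)$ and $D=\lceil Cn^2d\log^{24}(nd/\delta)\rceil$. Let $A$ have independent $\mathcal N(0,1/D)$ entries. With probability at least $1-\delta$, all multisets $X,Y$ of $n$ points in $\mathbb R^d$ satisfy*
$$\frac{W_2(X,Y)}{C\sqrt n\log^{11}n}\le\|\Sigma_A(X)-\Sigma_A(Y)\|\le2W_2(X,Y).$$
*Moreover, a linear map reduces the output dimension to $O(nd\log(nd/\delta))$ while increasing the distortion by a factor of at most $3$.*

The reduction of the output dimension follows the idea of [12]. The powers of $n$ in our distortion bounds are optimal. Item 1 below is due to [12], and item 2 is a consequence of Enflo's inequality [13]. We include the short proofs in Appendix C.3.

**Proposition 7.**

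1. *For $d\ge2$ and $n\ge3$, every $\Sigma_A$ has $W_2$-distortion at least $\sqrt{n/(4\pi)}$. There are also $X\ne Y$ with $W_2\ge\sqrt{n/(4\pi)}\,S$.*
2. *Let $\epsilon\le1/4$ and $\alpha>0$. Suppose that a map $\Psi$ into a Hilbert space satisfies $\alpha(W_1-\epsilon)\le\|\Psi(X)-\Psi(Y)\|\le\alpha'W_1$ for all multisets of $n$ points in $\mathbb B$. Then $\alpha'/\alpha\ge\sqrt n/2$.*

**Remark.** We have not optimized the logarithms. We do not know whether $\tilde O(nd)$ directions suffice in Theorem 6, or whether an embedding of another kind has $W_2$-distortion much smaller than $\sqrt n$.

## Appendix A. Proof of Theorem 4: The Remainder and its Fourier Transform

**Step 1: One piece for each point.** For $\omega\in\mathbb R^d$, rank the projections of $X$ and of $Y$, breaking ties by index. Let $\sigma_\omega$ match equal ranks, and put
$$\beta_i(\omega)=\langle\omega,y_{\sigma_\omega(i)}-x_i\rangle,\qquad b_i^2=\mathbb E\beta_i(g)^2+S^2/n.$$
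Each $\beta_i$ is measurable, locally bounded and positively homogeneous of degree one. Also $\sum_ib_i^2=2S^2$, and
$$\hat\mu(\omega)=\sum_ie^{\mathrm i\langle\omega,x_i\rangle}\big(1-e^{\mathrm i\beta_i(\omega)}\big).$$

Let $s_k=2\sin(\lambda_k\xi_k/2)/\xi_k$, so that $\hat U(\xi)=\hat\mu(G^\top\xi)\prod_ks_k$. Then $U(z)=\sum_iU_i(z-Gx_i)$ almost everywhere, where $U_i\in L^2(\mathbb R^Q)$ is defined by
$$\hat U_i=\eta_i\prod_ks_k,\qquad \eta_i(\xi)=1-e^{\mathrm i\beta_i(G^\top\xi)}.$$

Fix $i$, and write $\eta=\eta_i$, $b=b_i$ and $\kappa=b^2\log(e+1/b)$. Let $\mathcal D=\xi\cdot\nabla$ be the radial derivative. The function $\eta$ may be discontinuous, but it is smooth along every ray, and $|\mathcal D\eta|=|\beta_i(G^\top\xi)|$. Integration by parts in polar coordinates shows that this derivative along rays is also the distributional one. Since $G^\top\xi$ has the law of $\|\xi\|g$,
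$$\mathbb E|\eta(\xi)|^2\le\min(4,b^2\|\xi\|^2),\qquad \mathbb E|\mathcal D\eta(\xi)|^2\le b^2\|\xi\|^2.\tag{1}$$

For a random function $u$ on $\mathbb R^Q$, put
$$\|u\|_*^2=\frac1{|B|}\mathbb E\int|u|^2dz=\mathbb E\int|\hat u|^2\prod_k\frac{d\xi_k}{2\pi\lambda_k}.$$
Each $p_k=s_k^2/(2\pi\lambda_k)$ is a probability density, and $p_k(\xi_k)\le\xi_k^{-2}$.

**Step 2: Frequencies away from the normals of the faces.** Fix $t\ge1$ and define
$$a_k=\Big(1+\sum_{l\ne k}\xi_l^2\Big)^{1/2},\qquad R_k=\xi_k^2+t^2a_k^2,\qquad \chi=1-\sum_k\frac{\xi_k^2}{R_k}.$$
Since $R_k\ge1+\|\xi\|^2$, we have $0\le\chi\le t^2a_k^2/R_k\le1$ for every $k$. Let $\hat V=\chi\hat U_i$. By (1),
$$\|V\|_*^2\le\sum_k\int\frac{t^2a_k^2}{R_k}\min(4,b^2\xi_k^2)\prod_lp_l\,d\xi.$$
In the $k$-th term, integration in $\xi_k$ gives at most
$$\min(4,\pi b^2ta_k)\le4t\Big(b^2+\sum_{l\ne k}\min(1,b^2|\xi_l|)\Big).$$
The bound $p_l\le\xi_l^{-2}$ gives $\int\min(1,b^2|\xi_l|)p_l\,d\xi_l\le C\kappa$. Hence
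$$\|V\|_*^2\le CQ^2t\kappa.\tag{2}$$

To describe the other frequencies, define $A_k$ by
$$\hat A_k=\frac{\eta}{R_k}\prod_{l\ne k}s_l.$$
We have $A_k\in H^1(\mathbb R^Q)$, because $\eta$ is bounded and $(1+\|\xi\|^2)/R_k^2\le1/(1+\xi_k^2)$. Moreover,
$$\frac{\xi_k^2}{R_k}\hat U_i=2\sin(\lambda_k\xi_k/2)\,\xi_k\hat A_k.$$
This is the transform of a difference of two translates of $\partial_kA_k$. Thus, almost everywhere,
$$|U_i(z)|\le|V(z)|+\sum_k\sum_\pm\big|\partial_kA_k(z\pm\lambda_ke_k/2)\big|.\tag{3}$$

**Step 3: Tangential derivatives.** For $l\ne k$, define $Z_{kl}$ by $\hat Z_{kl}=\eta R_k^{-1}\prod_{l'\ne k,l}s_{l'}$. By (1),
$$\mathbb E|\eta|^2/R_k^2\le\min(4/R_k^2,\ b^2/R_k).$$
Also $R_k\ge1+\xi_k^2+t^2\xi_l^2$. Integrate in polar coordinates in the variables $(\xi_k,t\xi_l)$. The remaining variables are integrated against probability densities, so
$$\|Z_{kl}\|_*^2\le\frac\pi t\int_1^\infty\min\Big(\frac4{R^2},\frac{b^2}R\Big)dR\le\frac{C\kappa}t.\tag{4}$$
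Since $|\xi_ls_l|\le2$, it follows that $\|\partial_lA_k\|_*^2\le C\kappa/t$ for $l\ne k$.

**Step 4: The radial derivative.** The transform of $z\cdot\nabla A_k$ is $-(Q+\mathcal D)\hat A_k$. Using $\mathcal Ds_l=\lambda_l\cos(\lambda_l\xi_l/2)-s_l$, we find
$$(Q+\mathcal D)\hat A_k=\frac{\prod_{l\ne k}s_l}{R_k}\Big(\mathcal D\eta+\eta\Big(1-\frac{\mathcal DR_k}{R_k}\Big)\Big)+\sum_{l\ne k}\lambda_l\cos(\lambda_l\xi_l/2)\,\hat Z_{kl}.$$
We have $0\le\mathcal DR_k\le2R_k$. By (1), the bracket in the first term has second moment at most $4b^2\|\xi\|^2\le4b^2R_k$. Since $\int d\xi_k/R_k\le\pi/t$, that term contributes a squared norm of at most $Cb^2/t$. The other terms are bounded by (4). Therefore
$$\|z\cdot\nabla A_k\|_*\le CQK\sqrt{\kappa/t}.\tag{5}$$

**Step 5: The normal derivative.** Put
$$E_k=K^{-1}|z\cdot\nabla A_k|+\sum_{l\ne k}|\partial_lA_k|,\qquad E(z)=\max_{k,\pm}E_k(z\pm\lambda_ke_k/2).$$
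Step 3 and (5) give $\|E\|_*^2\le CQ^3\kappa/t$. Evaluate the identity
$$z_k\partial_kA_k=z\cdot\nabla A_k-\sum_{l\ne k}z_l\partial_lA_k$$
at $z\pm\lambda_ke_k/2$. The coordinates $z_l$ with $l\ne k$ are unchanged by this shift, so
$$\big|\partial_kA_k(z\pm\lambda_ke_k/2)\big|\le\frac{K+\|z\|_\infty}{|z_k\pm\lambda_k/2|}\,E(z).$$
By (3), $|U_i|\le|V|+wE$. On the set $\{t\le w<2t\}$ this gives $|U_i|^2/w\le2|V|^2/t+4tE^2$. With (2), we obtain
$$\frac1{|B|}\mathbb E\int_{\{t\le w<2t\}}\frac{|U_i|^2}w\,dz\le CQ^3\kappa.$$
The function $U_i$ does not depend on $t$. Summing over $t=1,2,4,\dots$ bounds the same integral over $\{w\le M\}$ by $CQ^3\kappa\log M$.

Finally, on $\{\Omega\le M\}$ every $w(z-Gx_i)$ is at most $M$, and Cauchy–Schwarz gives
$$U(z)^2\le M\sum_i\frac{|U_i(z-Gx_i)|^2}{w(z-Gx_i)}.$$
Integrating, and using $b_i\ge S/\sqrt n$ and $\sum_ib_i^2=2S^2$, proves the theorem. ∎

## Appendix B. Proofs of Lemmas

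### B.1 Proof of Lemma 2

Let $\nu$ range over signed measures on $P$ with total mass zero and $\sum_p|\nu_p|\le1$. Then $|u|_P=\max_\nu\int u\,d\nu$. Put $N(\nu)=\|\sum_p\nu_p\phi(p)\|$, the norm in $L^2$. By the minimax theorem,
$$\min_{\|a\|\le H}|f-h_a|_P=\max_\nu\Big(\int f\,d\nu-HN(\nu)\Big).$$
Fix $\nu$. We must bound the last expression by $\epsilon/(4n)$. We may assume that $\int f\,d\nu\ge0$ and, after subtracting a constant, that $|f|\le2$.

Let $\rho(t)=\mathbb E|\hat\nu(tg)|^2$. Then $\rho(t)\le\min(1,t^2)$ and
$$\int_{1/T}^T\rho(t)t^{-3}dt=2N(\nu)^2\log T.$$

Let $q=\lceil12\log(2n)\rceil$, and let $G\in\mathbb R^{q\times d}$ be standard Gaussian. With probability at least $1-2n^2(0.7)^q\ge1/2$, the map $G$ shrinks no distance in $P$. On this event, extend $Gp\mapsto f(p)$ to a 1-Lipschitz function $F:\mathbb R^q\to[-2,2]$.

Let $\varphi_0$ be the density of the sum of independent uniform variables on $[-\frac12,\frac12]$ and $[-\frac1{2q},\frac1{2q}]$. It satisfies $\varphi_0\le1$, $\int|\varphi_0'|=2$ and $\int\varphi_0'^2=2q$. Put $\varphi(u)=\prod_k\varphi_0(u_k)$ and $\psi(u)=u\varphi(u)$. Their support has volume at most $e$ and lies in the ball of radius $\sqrt q$. Hence $\|\psi\|_2^2\le q$ and $\|\nabla\psi\|_2^2\le6q^3$.

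Consider
$$I(r)=\sum_p\nu_p\int F(Gp+ru)\varphi(u)\,du,\qquad R=\sqrt T.$$
We have $|I(1/R)-\int f\,d\nu|\le\sqrt q/R$. The smoothing of $F$ at scale $R$ has partial derivatives bounded by $4/R$. Therefore $|I(R)|\le\frac4R\sum_p|\nu_p|\|Gp\|_1$, and this bound has expectation at most $4q/R$.

Between these two scales,
$$I'(r)=\int\langle\nabla F(rz),\psi_r(z)\rangle\,dz,\qquad \psi_r(z)=\sum_p\nu_p\psi(z-Gp/r).$$
The support of $\psi_r$ has volume at most $2en$, so $|I'(r)|\le\sqrt{2en}\,\|\psi_r\|_2$. By Cauchy–Schwarz and Plancherel's theorem,
$$\Big(\mathbb E\int_{1/R}^R\|\psi_r\|_2\,dr\Big)^2\le\log T\int\|\hat\psi(\xi)\|^2\int_{1/R}^R\rho(\|\xi\|/r)\,r\,dr\,\frac{d\xi}{(2\pi)^q}.$$
Split the inner integral according to $t=\|\xi\|/r$.

- The range $1/T\le t\le T$ contributes at most $2\|\xi\|^2N(\nu)^2\log T$.
- The range $t>T$ contributes at most $\|\xi\|^2/T^2$.
- The range $t<1/T$ contributes at most $R^2/T^2=1/T$.

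Averaging over the event on which $F$ was defined gives
$$\int f\,d\nu\le C\sqrt n\,q^{3/2}\Big(N(\nu)\log T+\sqrt{(\log T)/T}\Big).$$
The first term is at most $HN(\nu)$. The second is at most $CnT^{-1/4}$, which is at most $\epsilon/(4n)$ when $C_0$ is large. ∎

### B.2 Proof of Lemma 3

We use the following result.

**Fact** ([7, Theorem 1.1]). *There are universal constants $c_0,c_1,c_2>0$ with the following property. Let $\Psi_1,\dots,\Psi_m$ be independent copies of $\Psi\in\mathbb C^N$, whose coordinates are bounded in modulus by $\tau$. Let $\mathcal T\subset\{\alpha:\|\alpha\|_1\le\sqrt s\}$ and $\zeta\in(0,c_2)$. Suppose that $m\ge c_0\tau^2\zeta^{-2}s\log(eN)\log^2(s\tau^2/\zeta)$. Then, with probability at least $1-2e^{-\zeta^2m/(s\tau^2)}$,*
$$\sup_{\alpha\in\mathcal T}\Big|\frac1m\sum_j|\langle\alpha,\Psi_j\rangle|^2-\mathbb E|\langle\alpha,\Psi\rangle|^2\Big|\le c_1\zeta\Big(1+\sup_{\alpha\in\mathcal T}\mathbb E|\langle\alpha,\Psi\rangle|^2\Big).$$

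Put $\gamma=1/(2H)$. For $x\in\mathbb B$ and a unit vector $v$, the directional derivative of the neuron is
$$\psi_{x,v}(t,g)=\mathrm i\langle g,v\rangle e^{\mathrm it\langle g,x\rangle}.$$
Let $\mathcal U$ be the convex hull of these functions. For $u\in\mathcal U$, write $\|u\|_m$ for the norm of the vector $(u(t_j,g_j))_j$. We claim that, with probability at least $1-\delta/2$,
$$\|u\|\le2\|u\|_m+\gamma\qquad\text{for all }u\in\mathcal U.\tag{6}$$

Take a net of $N$ pairs $(x,v)$ with mesh $1/(Tm^2)$ in each component and $\log N\le Cd\log(Tm)$. With probability at least $1-\delta/8$, all $\|g_j\|^2\le m$. Moving to the nearest net point then changes $\psi_{x,v}$ by at most $C/m$ in both norms.

Next, clip the factor $\langle g,v\rangle$ to $[-\tau,\tau]$, where $\tau=\sqrt{2\log m}$. The clipping error has second moment at most $e^{-\tau^2/2}=1/m$. For fixed $v$, its empirical norm times $\sqrt m$ is a 1-Lipschitz function of the Gaussians $\langle g_j,v\rangle$, with mean at most one. By Gaussian concentration, with probability at least $1-\delta/8$, the empirical norm is at most $(1+\sqrt{2\log(8N/\delta)})/\sqrt m$ at every net point.

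Thus every $u\in\mathcal U$ is within $\gamma/6$, in both norms, of a convex combination $u'$ of the $N$ clipped functions. Apply the Fact to these functions with $s=4/\gamma^2$ and a small constant $\zeta$. Let $\mathcal T$ consist of the vectors with $\|\alpha\|_1\le2/\gamma$ and $\mathbb E|\langle\alpha,\Psi\rangle|^2=1$. Since $\gamma^{-2}\le CnL^5$, our choice of $m$ satisfies the hypothesis, and the failure probability is at most $\delta/8$. By rescaling, $\|u'\|\le2\|u'\|_m$ whenever $\|u'\|\ge\gamma/2$. This proves (6).

Now let $\|a\|=1$. The Lipschitz constant of $h_a-\tilde h_b$ on $\mathbb B$ equals
$$\sup_{u\in\mathcal U}\mathrm{Re}\Big(\mathbb E[\bar au]-\frac1m\sum_j\bar b_ju(t_j,g_j)\Big).$$
By the minimax theorem, its minimum over the compact ball $\|b\|_m\le2$ is $\sup_u(\mathrm{Re}\,\mathbb E[\bar au]-2\|u\|_m)$. By (6), this is at most $\gamma$. The case of general $a$ follows by scaling. ∎

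## Appendix C. Proof of Main Theorems

### C.1 Proof of Theorem 5

With probability at least $1/2$, all $n^2$ vectors $v=x_i-y_k$ satisfy $|\langle g,v\rangle|\ge\|v\|/(2n^2)$. Hence $W_2\le3n^2S$. We may therefore assume that $n$ exceeds a large constant and, after rescaling, that $S=1$. Fix an optimal matching. Its edges have length at most $3n^2$.

Let $P$ be the set of points of $X$ and $Y$, and put
$$\ell=\log n,\quad q=\lceil12\ell\rceil,\quad K=4\sqrt\ell,\quad\Lambda=4qK,\quad r_j=2n^5\Lambda^{-j}.$$
Let $J\le C\ell$ be the first index with $r_J\le1$.

**Step 1: Nested partitions.** The cells of level $0$ are the connected components of the graph on $P$ that joins points at distance at most $n^4$. They have diameter at most $r_0$. They separate no matched pair, so they have $\mu$-mass zero.

For $1\le j\le J$, draw an independent grid $\Gamma_j$. It consists of $q$ independent standard Gaussian directions $g$, each with an independent uniform shift $u\in[0,r_j)$. The hyperplanes $\langle g,x\rangle\in u+r_j\mathbb Z$ cut space into half-open slabs. A *cube* is an intersection of one slab for each direction. The cells of level $j$ are the nonempty intersections of cells of level $j-1$ with cubes of $\Gamma_j$.

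Let $M_0=Cn\ell^{15/2}$ with $C$ large. We call $\Gamma_j$ *good for* a set $A\subset P$ if the following hold.

- **(a)** The points of $P$ in any one cube have diameter at most $r_j$. Also, $|\langle g,p-p'\rangle|<K\|p-p'\|$ for all directions $g$ of $\Gamma_j$ and all distinct $p,p'\in P$.
- **(b)** If $r_j>n^4$, the grid separates no pair of the fixed matching.
- **(c)** Let $p\in A$, let $g$ be a direction of $\Gamma_j$, and let $c$ be an endpoint of the grid interval containing $\langle g,p\rangle$. Then for every offset $o\in\{0\}\cup\{\pm Kr_{j'}:j<j'\le J\}$,
$$\sum_i\frac{r_j+\|p-x_i\|}{|c+o-\langle g,x_i\rangle|}\le M_0.$$

**Step 2: Most grids are good.** We claim that for a fixed nonempty $A$ of diameter at most $r_{j-1}$,
$$\mathbb P(\Gamma_j\text{ is good for }A)\ge1-\frac1{2J}.\tag{7}$$

Condition (a) fails with probability at most $2n^2((0.7)^q+2qn^{-8})=O(n^{-2})$. One direction separates the endpoints of an edge $v$ with probability at most $\|v\|/r_j$. So (b) fails with probability at most $3q/n$.

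For (c), fix $p_0\in A$. Under (a), every relevant endpoint has the form
$$c=\langle g,p_0\rangle+u'+kr_j,\qquad k\in\mathbb Z,\quad|k|\le K\Lambda+2.$$
Here $u'=(u-\langle g,p_0\rangle)\bmod r_j$ is uniform on $[0,r_j)$ and independent of $g$. There are at most $C\ell^4$ choices of the direction, the integer $k$ and the offset $o$. For each choice, put
$$Z_i=\frac{r_j+\|p_0-x_i\|}{|\langle g,p_0-x_i\rangle+u'+kr_j+o|}.$$
The variable inside the absolute value has density at most $\min(1/r_j,1/\|p_0-x_i\|)$. Hence $\mathbb P(Z_i>s)\le4/s$ and $\mathbb E\min(Z_i,n^2)\le C\ell$.

The probability that some $Z_i$ exceeds $n^2$, for some choice, is at most $C\ell^4/n$. By Markov's inequality, with probability at least $1-1/(4J)$, the sum of $\min(Z_i,n^2)$ over all choices and all $i$ is at most $Cn\ell^6$. Replacing $p_0$ by $p$ in the numerators costs a factor of at most $1+\Lambda$. This proves (7) for large $n$.

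Declare all cells of level $0$ good. A cell of level $j\ge1$ is good if its parent is good and $\Gamma_j$ is good for its parent. Let $\mathcal G_j$ be the family of good cells of level $j$. These cells have diameter at most $r_j$.

**Step 3: The remainder at one level.** We claim that for $1\le j\le J$,
$$\mathbb E\sum_{A\in\mathcal G_j}\mu(A)^2\le\frac{Cn\ell^{18}}{r_j^2}.\tag{8}$$

If $r_j>n^4$, the left side is zero by (b). Suppose that $r_j\le n^4$, and let $A\in\mathcal G_j$. We first describe $A$ by a box with short sides.

Let $P'$ be the set of all points of $P$ in the cube of $\Gamma_j$ that contains $A$. By (a), $P'$ has diameter at most $r_j$, so it lies in one cell of level $0$. Let $I$ index those directions of $\Gamma_1,\dots,\Gamma_{j-1}$ for which $P'$ meets more than one slab. The other earlier directions impose no restriction on $P'$.

Consider a direction in $I$, and let $[c_-,c_+)$ be the grid interval that contains the projection of $A$. The projection of $P'$ has diameter less than $Kr_j$ and is not contained in this interval. On $P'$, the interval can therefore be replaced by one of
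$$[c_-,c_-+Kr_j),\qquad[c_+-Kr_j,c_+).$$

Let the rows of $G_I$ be the directions of $\Gamma_j$ and those in $I$. Let $B_I$ be the centered box with side $1$ in the former coordinates and side $K$ in the latter. We have shown that, for some $z$,
$$A=\{p\in P:G_Ip/r_j\in z+B_I\}.$$

For each fixed $I$, let $U_I$ and $\Omega_I$ be the functions of Theorem 4 for $G_I$, $B_I$ and the multisets $X/r_j$, $Y/r_j$. Then $\mu(A)=U_I(z)$. For $p\in A$, condition (a) gives
$$K+\|z-G_Ix_i/r_j\|_\infty\le2K(r_j+\|p-x_i\|)/r_j.$$
Every face of the box is covered by (c), at the level of its direction. There are at most $2qJ$ faces, so
$$\Omega_I(z)\le M:=4qJKM_0\le Cn\ell^{10}.$$

Now fix $I$ and, for each of its directions, the choice between the two replacement intervals. The possible centers $z$ form a translate of a lattice. Its spacing is $1$ in the coordinates of $\Gamma_j$. In a coordinate $k\in I$ that comes from level $j(k)$, its spacing is $r_{j(k)}/r_j$. The translate is uniform and independent of $G_I$.

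Distinct cells have distinct descriptions. We may thus bound the sum in (8) by the sum of $U_I(z)^2\mathbf 1\{\Omega_I(z)\le M\}$ over all $I$, all choices of intervals and all lattice points. This larger sum no longer involves goodness. Averaging over the shifts, and using $|B_I|=K^{|I|}$, gives
$$\mathbb E\sum_{A\in\mathcal G_j}\mu(A)^2\le\sum_I\Big(\prod_{k\in I}\frac{2Kr_j}{r_{j(k)}}\Big)\frac1{|B_I|}\mathbb E\int_{\{\Omega_I\le M\}}U_I^2\,dz.$$
The products sum to at most $\exp(2Kq\sum_{s\ge1}\Lambda^{-s})\le e$. Apply Theorem 4 with $Q\le qJ\le C\ell^2$ and sliced distance $1/r_j\ge n^{-4}$. Each normalized integral is at most
$$C\ell^6\cdot n\ell^{10}\cdot\ell\cdot\ell/r_j^2.$$
This proves (8).

**Step 4: Iterative correction.** For $A\subset P$, let $\mathrm{cost}(A)$ be the least sum of squared lengths of a matching of maximum size between the points of $X$ and of $Y$ in $A$. Points are counted with multiplicity. Such a matching leaves $|\mu(A)|$ points unmatched.

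Suppose that $A$ is partitioned into sets $A'$. Match optimally inside each $A'$. Then match the leftover points arbitrarily until one side is exhausted. Since $\mu(A')$ is an integer, $|\mu(A')|\le\mu(A')^2$, and so
$$\mathrm{cost}(A)\le\sum_{A'}\mathrm{cost}(A')+\mathrm{diam}(A)^2\sum_{A'}\mu(A')^2.$$

Put $T_j=\mathbb E\sum_{A\in\mathcal G_j}\mathrm{cost}(A)$. Apply the last inequality to each $A\in\mathcal G_{j-1}$ for which $\Gamma_j$ is good. The grid $\Gamma_j$ is independent of $\mathcal G_{j-1}$. By (7) and (8),
$$\Big(1-\frac1{2J}\Big)T_{j-1}\le T_j+r_{j-1}^2\frac{Cn\ell^{18}}{r_j^2}\le T_j+Cn\ell^{21}.$$
The cells of level $0$ have mass zero, so $T_0\ge W_2^2$. Also $T_J\le nr_J^2\le n$ and $(1-1/(2J))^J\ge1/2$. It follows that
$$W_2^2\le2(n+CJn\ell^{21})\le Cn\ell^{22}.\qquad∎$$

### C.2 Proof of Theorem 6

Write the rows of $A$ as $g_j/\sqrt D$. With probability at least $1-\delta/2$ we have $\|A\|\le2$. Using an optimal matching of $X$ and $Y$ in every direction then gives the upper bound.

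For the lower bound, put $Z_{X,Y}(g)=\|\mathrm{sort}_g(X)-\mathrm{sort}_g(Y)\|^2$. Consider the family of sets $\{g:Z_{X,Y}(g)>s\}$, indexed by $(X,Y,s)\in\mathbb R^{2nd+1}$. Let $\Pi(N)$ be the largest number of subsets that this family cuts out of $N$ directions.

Any $N$ polynomials of degree at most two in $v$ variables have at most $(CN)^v$ sign patterns, zeros included [18, 19]. For $N$ fixed directions, all orderings of the projections are determined by the signs of at most $Nn^2$ linear forms in $(X,Y)$. Once the orderings are fixed, membership is determined by $N$ quadratic polynomials. Hence $\log\Pi(N)\le Cnd\log(nN)$.

Let $\mathbb P_D$ be the empirical law of the $g_j$, and put
$$\Delta=\frac{\log\Pi(2D)+\log(8/\delta)}D.$$
The relative deviation inequality of Vapnik and Chervonenkis [5, Theorem 5.1] states that, with probability at least $1-\delta/2$, every set $E$ in the family satisfies $\mathbb P(E)-\mathbb P_D(E)\le2\sqrt{\Delta\,\mathbb P(E)}$. In particular,
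$$\mathbb P(E)\le2\mathbb P_D(E)+4\Delta.\tag{9}$$

Now take any $X,Y$ with $W_2=1$, and write $Z=Z_{X,Y}$. Theorem 5 gives $\mathbb EZ\ge\zeta:=1/(Cn\log^{22}n)$. If $v_i$ are the edges of an optimal matching, then $Z(g)\le\sum_i\langle g,v_i\rangle^2$ and $\sum_i\|v_i\|^2=1$. Jensen's inequality gives $\mathbb Ee^{Z/4}\le\sqrt2$. For $\tau=4\log(12/\zeta)$, it follows that
$$\int_0^\tau\mathbb P(Z>s)\,ds\ge\zeta/2.$$
Integrating (9) over $s\in[0,\tau]$ yields
$$\frac\zeta2\le\frac2D\sum_jZ(g_j)+4\tau\Delta.$$
Our choice of $D$ makes the last term at most $\zeta/4$. Thus $\|\Sigma_A(X)-\Sigma_A(Y)\|^2\ge\zeta/8$. Homogeneity gives the lower bound for all pairs.

Finally, $\Sigma_A(X)-\Sigma_A(Y)$ is linear in $(X,Y)$ once the orderings are fixed. These differences therefore lie in at most $(CDn^2)^{2nd}$ subspaces, each of dimension at most $2nd$. A normalized Gaussian matrix with $k\ge Cnd$ rows changes all norms on one such subspace by factors in $[1/2,3/2]$, except with probability $2e^{-k/C}$ [8, Section 4.6]. A union bound shows that $k=\lceil Cnd\log(nD)\rceil$ suffices for all of them. ∎

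### C.3 Proof of Proposition 7

**1.** Let $X$ be a regular $n$-gon on the unit circle in the span of $e_1,e_2$. Obtain $Y$ by replacing one vertex with the origin. Then $W_2(X,Y)\ge1$.

Let $a'$ be the component of a direction $a$ in this plane. Consecutive entries of $\mathrm{sort}_a(X)$ differ by at most $2\pi\|a'\|/n$, and $0$ lies between the extreme entries. So $\mathrm{sort}_a(X)-\mathrm{sort}_a(Y)$ has $\ell_\infty$ norm at most $2\pi\|a'\|/n$ and $\ell_1$ norm at most $\|a'\|$. Its squared Euclidean norm is at most $2\pi\|a'\|^2/n$. This gives
$$S(X,Y)^2\le\frac{4\pi}n,\qquad\|\Sigma_A(X)-\Sigma_A(Y)\|^2\le\frac{4\pi\|A\|^2}n.$$
Translating a multiset along a top right singular vector of $A$ shows that the upper Lipschitz constant of $\Sigma_A$ is at least $\|A\|$.

**2.** For $s\in\{0,1\}^n$, let $X_s$ consist of the points $(2i-2+s_i)e_1/(2n)$. Then $W_1(X_s,X_{s'})=\|s-s'\|_1/(2n)$. Enflo's inequality [13] states that, for any map from the discrete cube into a Hilbert space, the mean squared length of a long diagonal is at most $n$ times the mean squared length of an edge. Here it gives
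$$(\alpha/4)^2\le n\big(\alpha'/(2n)\big)^2,$$
which is the claim. ∎
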